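\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\XX{{\cal X}} \def\YY{{\cal Y}} \def\ZZ{{\cal Z}} \def\LL{{\cal L}}
\def\CU{C_{\rm U}} \def\CI{C_{\rm I}} \def\CD{C_{\rm D}}
\def\EE{{\mathbb E}}

\begin{document}
\title{How Much a Relay Loses by Not Knowing the Direct Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It was observed in (Xie, 2009) that a compress-and-forward relay can operate without knowing the source-destination channel. We study the cost of this ignorance when all codes are allowed. The alphabets are finite and the relay has a noiseless link to the destination. The direct link is one of $K$ channels, unknown to the source, and its output is independent of the relay's observation given the input. For $K=2$, an uninformed relay always achieves $5/6$ of the capacity with an informed relay, and $5/6$ is best possible. For unrestricted $K$, the best constant lies between $7/9$ and $2\sqrt2-2$. Of the gain over direct transmission, the fraction that can be guaranteed is exactly $1/K$. In the examples behind these bounds, Xie's rate is asymptotically optimal. With an unrestricted number of relays, the best constant for $K=2$ is $3/4$.
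\end{abstract}

\section{Introduction}

In the relay channel \cite{van71}, a source sends $X$, a destination receives $Y$, and a relay tries to help on the basis of its own observation $Z$. Cover and El Gamal \cite{covelg79} gave the two basic ways of doing so: the relay may decode the message, or it may describe a compressed version $\hat Z$ of what it has heard. Xie \cite{xie09} modified the second scheme so that the destination need not recover $\hat Z$. When the relay reaches the destination through a noiseless link of rate $R_0$, the modified scheme achieves every rate
\begin{equation}
\label{xie}
R<I(X;\hat Z,Y)-\max\{0,\,I(Z;\hat Z|Y)-R_0\}
\end{equation}
for any $p(x)p(\hat z|z)$. A full proof is in \cite[Sec.~III-B]{wuxie}.

On a known channel, optimizing (\ref{xie}) gives no more than the original scheme, and too fine a compression lowers the rate \cite{elgkim,wuxie}. The advantage put forward in \cite{xie09} is a different one: since (\ref{xie}) is valid for every compression, the relay does not have to know the channel from $X$ to $Y$. This leaves open how much rate such a relay gives up, and whether a better scheme could win it back.

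To make the question precise, let the direct link be one of $K$ channels, with $Y$ and $Z$ independent given $X$. The destination knows which channel is in force and the source does not. Write $\CI$ for the capacity when the relay is informed, $\CU$ for the capacity when it is uninformed, and $\CD$ for the capacity without the relay. We will show that, in the worst case over finite-alphabet channels and link rates,
\begin{equation}
\label{summary}
\inf_{K=2}\frac{\CU}{\CI}=\frac56,
\qquad\qquad
\frac79\le \inf_{K<\infty}\frac{\CU}{\CI}\le 2\sqrt2-2=0.828\ldots
\end{equation}
Thus most of the capacity survives, however many direct links are possible. The relay's own contribution need not survive: for each $K\ge2$,
\begin{equation}
\label{summary2}
\inf\frac{\CU-\CD}{\CI-\CD}=\frac1K .
\end{equation}
The upper bounds come from one family of channels, whose capacity $\CU$ we find to first order. It is attained to that order by (\ref{xie}), so no change of the codebook, the relay or the decoder can remove the loss. The examples have large alphabets and are obtained by a random choice. We do not determine the second infimum in (\ref{summary}) exactly.

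For Gaussian networks, it is known that relays with no channel knowledge can come within an additive constant of capacity \cite{adt,sengupta}, and compression for an unknown direct gain is designed in \cite{park}. Compound relay channels with an informed relay and destination were considered in \cite{sgs}. Cut-set and partial decode-and-forward bounds for an uninformed relay are given in \cite{pereg}. The closest capacity result that we know is \cite{aguerri}, where an i.i.d.\ state is known only at the destination and the source has separate inputs for its two outgoing links. Converses below the cut-set bound for a fixed channel are found in \cite{aleksic,wbo,egn}. Applied state by state, no such converse can detect the loss in (\ref{summary}), because in our examples every state by itself has capacity $\log|\XX|$. To our knowledge, neither the guarantees in (\ref{summary}) nor the converses in (\ref{summary})--(\ref{summary2}) were known.

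We also consider two variations. With several relays, the two-state constant drops to exactly $3/4$. With one relay whose link is $\lambda$ times faster, the worst-case relative loss is of exact order $1/\lambda$.

\section{The Case of One Relay}

The channel is specified by finite alphabets $\XX,\YY,\ZZ$ and memoryless transition probabilities
\begin{equation}
\label{product}
p(z|x)\,p_s(y|x),\qquad s\in\{1,\ldots,K\}.
\end{equation}
The state $s$ is fixed during transmission, and $Y_s$ denotes the destination's observation in state $s$. In a code of length $n$, the source maps a uniform message to a codeword, without knowing $s$. The relay sends a function $M$ of its $n$ observations that takes at most $2^{nR_0}$ values. (A processing delay makes no difference, since $M$ can be sent during the next block.) The destination decodes from $s$, $M$ and its own observations. A rate is achievable if the error probability tends to zero in every state, and $\CU(R_0)$ is the supremum of such rates. The capacity $\CI(R_0)$ is defined in the same way, except that the relay may use a different function $M_s$ in each state. Finally, $\CD=\CU(0)$. The relay always knows the codebook. Logarithms are to base $2$, and ratios are considered only when the denominator is positive.

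\begin{theorem}
\label{th1}
For every channel of the form (\ref{product}) and every $R_0$,
$$
\CU(R_0)\ge \tfrac79\,\CI(R_0).
$$
If $K=2$, then $\CU(R_0)\ge\frac56\,\CI(R_0)$.
\end{theorem}

\begin{theorem}
\label{th2}
Fix integers $1\le u<m$ and put $\xi=u/m$. For every positive multiple $\beta$ of $m$, there is a channel of the form (\ref{product}) with $K=m$ and $\CD=m\beta$ for which the following holds. If $\gamma\in[0,m]$ is fixed and $R_0=\gamma(\beta^2+\beta)$, then as $\beta\to\infty$,
\begin{equation}
\label{exU}
(m+\xi\gamma)\beta\le\CU(R_0)\le(m+\xi\gamma)\beta+O(\sqrt\beta\log\beta),
\end{equation}
whereas
\begin{equation}
\label{exI}
\CI(R_0)=\log|\XX|=(m+u)\beta\qquad\mbox{if }\gamma\ge u .
\end{equation}
The lower bound in (\ref{exU}) and the rate (\ref{exI}) are both given by (\ref{xie}).
\end{theorem}

\begin{corollary}
Relations (\ref{summary}) and (\ref{summary2}) hold, with the infima taken over channels of the form (\ref{product}) and link rates $R_0$.
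\end{corollary}

\begin{IEEEproof}
For $\gamma=u$, the ratio $\CU/\CI$ in Theorem \ref{th2} tends to $(1+\xi^2)/(1+\xi)$. This equals $5/6$ for $u=1$, $m=2$, and approaches $2\sqrt2-2$ as $\xi\to\sqrt2-1$. With Theorem \ref{th1}, this proves (\ref{summary}).

An uninformed relay can send all $K$ messages $M_1,\ldots,M_K$ of an informed code if that code is used for a fraction $1/K$ of the time. Direct transmission in the remaining time gives $\CU-\CD\ge(\CI-\CD)/K$. Theorem \ref{th2} with $m=K$ and $\gamma=u=1$ shows that the factor is best possible.
\end{IEEEproof}

The product form (\ref{product}) is needed in Theorem \ref{th1}. Let $X$ be binary, let $N_1,\ldots,N_K$ be independent fair bits, and put $Z=(X\oplus N_1,\ldots,X\oplus N_K)$, $Y_s=N_s$ and $R_0=1$. Then $\CI=1$. For any uninformed code, $M$ is independent of the codeword $X^n$, so $\sum_s I(X^n;M|N_s^n)\le\sum_s I(N_s^n;M|X^n)\le n$. Hence $\CU\le1/K$.

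\subsection{Proof of Theorem \ref{th1}}

Take an informed code of length $n$, and regard $n$ channel uses as one. Thus $X$ is the random codeword, $Z$ and $Y_s$ are the received blocks, and the link carries $c=nR_0$ bits per use. Put
$$
\rho=\min_s I(X;M_s,Y_s),\qquad w=I(X;Z),\qquad d=\min_s I(X;Y_s).
$$
By Fano's inequality, it suffices to achieve $7\rho/9$ per use, or $5\rho/6$ when $K=2$, with an uninformed relay. We may assume $\rho>0$. Note that $\rho\le d+c$.

If $C$ is independent of $(A,B)$ given $X$, then $H(A|B,C,X)=H(A|B,X)$, and therefore
\begin{equation}
\label{sub}
I(X;A|B,C)\le I(X;A|B).
\end{equation}
Since $\rho\le I(X;V,Y_s)+I(X;M_s|V,Y_s)$, it follows that every function $V$ of $Z$ satisfies
\begin{equation}
\label{key}
I(X;V,Y_s)\ge\rho-I(X;M_s|V)\qquad\mbox{for all }s.
\end{equation}

We use two kinds of schemes. In {\it plain forwarding}, the relay sends functions $V_j$ of $Z$ in fractions $\pi_j$ of the uses, according to a fixed schedule whose average length is at most $c$ bits. A random code drawn from the law of $X$ then achieves $\min_s\sum_j\pi_jI(X;V_j,Y_s)$. The second kind also lets the relay decode part of the time.

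\begin{lemma}
\label{mix}
Let $V_j$ be finitely many functions of $Z$, and let $\tau$ and the $\pi_j$ be nonnegative weights with total $1$. If $\sigma=\sum_j\pi_jH(V_j|X)\le c$, then an uninformed relay achieves every rate below
\begin{equation}
\label{mixrate}
\min\Big\{\tau w+\min_s\sum_j\pi_jI(X;V_j,Y_s),\ \ d+c-\sigma\Big\}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $c-\sigma=c_1+c_2$ with $c_1,c_2\ge0$. Give a fraction $\tau$ of the uses the share $c_1$ of the link. In these uses, either transmit directly, or let the relay decode and send a random bin index of the message, whichever is better. This contributes $\tau d+\min\{\tau(w-d)^+,c_1\}$ to the rate in every state.

If $\tau<1$, give the other uses the share $\sigma+c_2$, and apply (\ref{xie}) to an independent message. Take $\hat Z=(Q,V_Q)$, where $Q$ is an independent index with $\Pr(Q=j)=\pi_j/(1-\tau)$. The random codebooks and the relay map behind (\ref{xie}) do not involve the direct link, so one code serves all $K$ states. Under (\ref{product}), the right side of (\ref{xie}) equals
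\begin{equation}
\label{xie2}
\min\{I(X;\hat Z,Y),\ I(X;Y)+R_0-I(Z;\hat Z|X)\}.
\end{equation}
Here $I(Z;\hat Z|X)=\sigma/(1-\tau)$. With $A=\min_sI(X;\hat Z,Y_s)\ge d$, the contribution is therefore at least $(1-\tau)d+\min\{(1-\tau)(A-d),c_2\}$. The best choice of $c_1,c_2$ gives the total
$$
d+\min\{\tau(w-d)^++(1-\tau)(A-d),\ c-\sigma\},
$$
which is at least (\ref{mixrate}).
\end{IEEEproof}

In particular, $\tau=1$ achieves $\min\{w,\rho\}$.

{\it Any number of states.} Choose the unit of information so that $\rho=9$. Let $V_0$ be constant. Given $V_j$, put $\delta_j=\max_sI(X;M_s|V_j)$, and let $V_{j+1}=(V_j,M_s)$ for a maximizing $s$. By the chain rule and (\ref{key}),
\begin{equation}
\label{greedy}
I(X;V_j)=\delta_0+\cdots+\delta_{j-1}\le w,\qquad \min_sI(X;V_j,Y_s)\ge\rho-\delta_j .
\end{equation}
In particular $d\ge9-\delta_0$. If $\delta_1\le2$, plain forwarding of $V_1$ achieves $7$. If $w\ge7$, decoding achieves $7$. So assume $\delta_1>2$ and $w<7$, which implies $\delta_0<5$.

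Apply Lemma \ref{mix} with $\tau=\pi_0=\pi_1=\pi_2=2/9$ and $\pi_3=1/9$. Since $H(V_j|X)\le jc-I(X;V_j)$ and $\sum_jj\pi_j=1$, we have $c-\sigma\ge(5\delta_0+3\delta_1)/9\ge0$. The two terms in (\ref{mixrate}) are at least
$$
7+\frac{2w-2\delta_0-2\delta_1-2\delta_2-\delta_3}{9}\ge7
\qquad\mbox{and}\qquad
9-\frac{4\delta_0-3\delta_1}{9}>7 .
$$

{\it Two states.} Now choose the unit so that $\rho=6$. Put $e_s=I(X;M_s)$, and label the states so that $e_1\ge e_2$. By (\ref{key}),
$$
d\ge6-e_1,\qquad I(X;M_1,Y_2)\ge6-\min\{e_2,\,w-e_1\}.
$$
If $\min\{e_2,w-e_1\}\le1$, plain forwarding of $M_1$ achieves $5$. If $w\ge5$, decoding achieves $5$. So assume $e_2>1$, $w-e_1>1$ and $w<5$.

If $w\le4$, forward $M_1$ in a fraction $e_1/w$ of the uses and $M_2$ in the others. In either state the rate is at least $6-e_1(w-e_1)/w\ge6-w/4\ge5$.

If $4<w<5$, apply Lemma \ref{mix} to the single function $(M_1,M_2)$, with weight $\pi=(5-w)/(6-w)<1/2$ and $\tau=1-\pi$. The first term of (\ref{mixrate}) is at least $(1-\pi)w+6\pi=5$. Since $\sigma\le\pi(2c-e_1-e_2)$ and $c\ge e_1$, we have $c-\sigma\ge e_1-\pi(e_1-e_2)\ge0$. Also $e_1-e_2<w-2$. Hence the second term is at least
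$$
6-\frac{(5-w)(w-2)}{6-w}=5+\frac{(w-4)^2}{6-w}\ge5 .
$$
This completes the proof of Theorem \ref{th1}.

\subsection{A Hash Channel}

The examples use a source-relay link whose output is expensive to describe, for any codebook that the relay cannot decode. Let $\alpha,\beta$ be positive integers, and put
$$
\nu=\alpha+\beta,\qquad \kappa=\beta^2,\qquad L=\kappa+\beta+1,\qquad \eta=1+\log(\nu+1)+\log(L+2).
$$
A {\it letter} is a pair $x=(a,b)\in\{0,1\}^\alpha\times\{0,1\}^\beta$. For each {\it seed} $\theta\in\{0,1\}^\kappa$ we fix a function $\phi_\theta:\{0,1\}^\alpha\to\{0,1\}^\beta$, and set $h_\theta(a,b)=b\oplus\phi_\theta(a)$. On input $x$, the {\it hash channel} draws a fresh uniform seed $\theta$ and outputs
$$
z=(\theta,h_\theta(x)).
$$
The output has $\kappa+\beta$ bits but carries at most $\beta$ bits of information. Together with $a$, it determines $x$.

Say that a seed $\theta$ {\it splits} a set $B$ of letters if
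$$
|B\cap h_\theta^{-1}(v)|<L+2^{1-\beta}|B|\qquad\mbox{for every }v\in\{0,1\}^\beta .
$$
The next lemma is a form of the standard random construction of samplers and extractors; see \cite{zuckerman,vadhan}.

\begin{lemma}
\label{split}
The functions $\phi_\theta$ can be chosen so that every set of letters is split by all but at most $2^\nu$ seeds.
\end{lemma}

\begin{IEEEproof}
Choose all values $\phi_\theta(a)$ independently and uniformly. For fixed $B,\theta,v$, the count $S=|B\cap h_\theta^{-1}(v)|$ is a sum of independent indicators, one for each $a$, with mean $\mu=2^{-\beta}|B|$. Thus $\EE\,2^S\le e^\mu\le4^\mu$, and $\Pr(S\ge L+2\mu)\le2^{-L}$. So the seeds fail to split $B$ independently, each with probability at most $2^{\beta-L}=2^{-\kappa-1}$. The probability that at least $j$ of them fail is at most $2^{\kappa j}2^{-(\kappa+1)j}=2^{-j}$. Take $j=2^\nu+1$ and sum over the $2^{2^\nu}$ sets $B$. The total is at most $1/2$.
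\end{IEEEproof}

Fix such a choice. The following lemma says that the output carries about $\beta$ bits even after arbitrary conditioning, unless the seed falls in a small set or the letter falls in a short list.

\begin{lemma}
\label{three}
Let a letter $X$, a seed $\theta$ and a finite random variable $U$ have any joint distribution, and let $Z=(\theta,h_\theta(X))$. There are sets $\Theta(U)$ of at most $2^{2\nu}$ seeds, and lists $\LL(U,Z)$ of at most $L+1$ letters, such that
\begin{equation}
\label{threeeq}
I(X;Z|U)\ge\beta\Pr\big(\theta\notin\Theta(U),\ X\notin\LL(U,Z)\big)-\eta .
\end{equation}
The list is empty whenever $\theta\in\Theta(U)$.
\end{lemma}

\begin{IEEEproof}
It suffices to treat each value of $U$ separately, so we omit $U$. Order the letters by decreasing probability, and let $B_\ell$ consist of the first $2^\ell$ of them, $0\le\ell\le\nu$. Let $\ell(x)$ be the least $\ell$ with $x\in B_\ell$. Then $\Pr(X=x)\le2^{1-\ell(x)}$, so $\EE\,\ell(X)\le H(X)+1$.

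Let $\Theta$ be the set of seeds that fail to split some $B_\ell$. Its size is at most $(\nu+1)2^\nu\le2^{2\nu}$. For $z=(\theta,v)$ with $\theta\notin\Theta$, let $\LL(z)=B_\beta\cap h_\theta^{-1}(v)$, which has fewer than $L+2$ elements. The event in (\ref{threeeq}) is then $G=\{\theta\notin\Theta,\ \ell(X)>\beta\}$, and it is determined by $(Z,\ell(X))$.

Given $Z$ and $\ell(X)=\ell$, the letter $X$ has at most $2^\ell$ possible values. On $G$ it has at most $L+2^{1-\beta+\ell}\le(L+2)2^{\ell-\beta}$. Hence
$$
H(X|Z)\le\log(\nu+1)+\EE\,\ell(X)-\beta\Pr(G)+\log(L+2)\le H(X)-\beta\Pr(G)+\eta .
$$
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th2}}

Take $\alpha=\xi\beta$. One channel input consists of $m$ letters $(a_j,b_j)$, indexed by the integers modulo $m$. The relay receives each letter through its own independent hash channel. Let $W_s=\{s+1,\ldots,s+u\}$ modulo $m$. In state $s$, the destination receives
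$$
a_j\quad\mbox{for }j\in W_s,\qquad\qquad (a_j,b_j)\quad\mbox{for }j\notin W_s .
$$
It thus receives $m\alpha+(m-u)\beta=m\beta$ of the input bits, so $\CD=m\beta$. Moreover, the number of bits that it receives from any one letter, averaged over the states, is
\begin{equation}
\label{balance}
\alpha+(1-\xi)\beta=\beta .
\end{equation}

{\it Achievability.} Let the input be uniform. If $\gamma\ge u$, an informed relay forwards the $u$ outputs indexed by $W_s$, and the destination recovers the whole input. This proves (\ref{exI}). For an uninformed relay, let $\hat Z$ keep each of the $m$ outputs independently with probability $\gamma/m$, and erase it otherwise. Then $I(Z;\hat Z|Y_s)\le I(Z;\hat Z)=R_0$ and $I(X;\hat Z,Y_s)=m\beta+u(\gamma/m)\beta$. So (\ref{xie}) gives the lower bound in (\ref{exU}).

The erasures matter here. For $\hat Z=Z$, expression (\ref{xie2}) is at most $m\beta+R_0-m\beta^2$, which is negative when $\gamma<m$ and $\beta$ is large.

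{\it Converse.} Let $\beta$ be large enough that $\kappa>2\nu$. Consider any uninformed code of length $n$, and put $N=nm$. Write the codeword as $X=(X_1,\ldots,X_N)$, the seeds as $\theta=(\theta_1,\ldots,\theta_N)$, and the relay's observation as $Z=(Z_1,\ldots,Z_N)$.

A genie will reveal the letters for which the event in (\ref{threeeq}) fails. This changes the conditional distributions, so the step is repeated until few new letters are revealed. The procedure is in the spirit of wringing \cite{ahlswede}, and of the fixing of coordinates in lifting theorems \cite{razmck,gpw}.

Let $r=\lceil\sqrt\beta\rceil$, let $T_0$ be constant, and let $J_0=\emptyset$. For $k=0,\ldots,r-1$ and each $i$, apply Lemma \ref{three} to $X_i$, $\theta_i$ and $U_{k,i}=(M,T_k,Z^{i-1})$. Call the resulting random set and list $\Theta_{k,i}$ and $\LL_{k,i}$. Define
\begin{align*}
F_k&=\{i\notin J_k:\theta_i\in\Theta_{k,i}\}, & D_k&=\{i\notin J_k:X_i\in\LL_{k,i}\},\\
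J_{k+1}&=J_k\cup F_k\cup D_k, & T_{k+1}&=(T_k,F_k,D_k,X_{F_k\cup D_k}).
\end{align*}
Informally, $F_k$ holds the letters whose seeds the relay has forwarded, and $D_k$ those that it can nearly decode. These $2r$ random sets are disjoint, and $T_k$ determines $J_k$ and $X_{J_k}$. None of these variables depends on the state. Put $F=F_0\cup\cdots\cup F_{r-1}$.

First we bound the size of $F$. Given $X$, the variable $T_r$ is specified by saying for each $i$ which of the $2r$ sets, if any, contains it. So $H(T_r|X)\le N\log(2r+1)$. The tuple $(X,M,T_r,\theta^{i-1})$ determines whether $i\in F$, and if so it confines $\theta_i$ to at most $2^{2\nu}$ values. Therefore
\begin{align*}
N\kappa=H(\theta|X)&\le H(M)+H(T_r|X)+\sum_iH(\theta_i|X,M,T_r,\theta^{i-1})\\
&\le nR_0+N\log(2r+1)+N\kappa-(\kappa-2\nu)\,\EE|F| ,
\end{align*}
that is,
\begin{equation}
\label{Fbound}
\EE|F|\le\frac{nR_0+N\log(2r+1)}{\kappa-2\nu}.
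\end{equation}

By disjointness, some fixed $k<r$ has $\EE|F_k\cup D_k|\le N/r$. Put $T=T_k$ and $J=J_k$. The event in (\ref{threeeq}) holds in round $k$ for every $i\notin J_{k+1}$. Hence
\begin{equation}
\label{left}
I(X;Z|M,T)\ge\sum_iI(X_i;Z_i|U_{k,i})\ge\beta\,(N-\EE|J|-N/r)-N\eta .
\end{equation}

Next we bound what the genie adds to $Z$. Since $M$ is a function of $Z$, the pair $(Z,T_j)$ determines $F_j$ and all the lists $\LL_{j,i}$. To specify $T_{j+1}$, it then suffices to give the $\alpha$ bits $a_i$ for each $i\in F_j$, and one of $L+2$ symbols for each other $i$. The symbol gives the position of $X_i$ in its list, or says that $i\notin D_j$. Summing over $j<k$,
\begin{equation}
\label{genie}
H(T|Z)\le\alpha\,\EE|F|+rN\log(L+2).
\end{equation}
Put $\epsilon=\beta/r+r\log(L+2)+\eta$. From $I(X;Z)\le N\beta$, (\ref{left}) and (\ref{genie}), we get
\begin{equation}
\label{MT}
I(X;M,T)=I(X;Z,T)-I(X;Z|M,T)\le\beta\,\EE|J|+\alpha\,\EE|F|+N\epsilon .
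\end{equation}

Finally, $T$ determines the part of the destination's block $Y_s$ that comes from the letters in $J$. By (\ref{balance}),
$$
\frac1m\sum_sH(Y_s|T)\le\beta\sum_i\Pr(i\notin J)=\beta\,(N-\EE|J|).
$$
Since $I(X;M,Y_s)\le I(X;M,T)+H(Y_s|T)$, adding this to (\ref{MT}) cancels $\EE|J|$ and leaves
$$
\frac1m\sum_sI(X;M,Y_s)\le N\beta+\alpha\,\EE|F|+N\epsilon .
$$
By Fano's inequality and (\ref{Fbound}),
$$
\CU(R_0)\le m\beta+\alpha\,\frac{R_0+m\log(2r+1)}{\kappa-2\nu}+m\epsilon .
$$
The middle term is $\xi\gamma\beta+O(1)$, and $\epsilon=O(\sqrt\beta\log\beta)$. This proves (\ref{exU}).

\section{Extension to Several Relays}

The scheme of \cite{xie09} was also given for multiple relays. Consider $q$ relays with finite alphabets and transition probabilities
\begin{equation}
\label{product2}
p(z_1,\ldots,z_q|x)\,p_s(y|x),\qquad s\in\{1,\ldots,K\}.
\end{equation}
Relay $i$ observes only $Z_i$, and has its own noiseless link of rate $R_i$ to the destination. Define $\CI$ and $\CU$ as before, with all relays informed or none. The relays may now jointly hold much more information than any one of them can decode, and the guarantee becomes weaker.

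\begin{theorem}
\label{th3}
For every channel of the form (\ref{product2}) and all link rates, $\CU\ge\frac23\CI$. If $K=2$, then $\CU\ge\frac34\CI$. The constant $3/4$ is best possible when $q$ is unrestricted: for every integer $r\ge2$, the infimum of $\CU/\CI$ over two-state channels with $r^2$ relays is at most $3/4+1/r$.
\end{theorem}

\subsection{Proof of the Guarantees}

Start again from an informed code, and let $M_s$ be the tuple of all relay messages in state $s$. Put $g(s,t)=I(X;M_s,Y_t)$ and $\rho=\min_sg(s,s)$, which we may assume positive. By (\ref{sub}),
\begin{equation}
\label{sumrho}
I(X;M_s)+I(X;Y_s)\ge\rho .
\end{equation}
If the relays follow a common schedule and forward $M_s$ in a fraction $\pi_s$ of the uses, they achieve $\min_t\sum_s\pi_sg(s,t)$.

For $K=2$, take $\pi_1=\min\{1,I(X;M_1)/\rho\}$ and $\pi_2=1-\pi_1$. Then $g(1,2)\ge\pi_1\rho$, and $g(2,1)\ge\pi_2\rho$ by (\ref{sumrho}). The rate in either state is at least $(1-\pi_1\pi_2)\rho\ge3\rho/4$.

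For general $K$, fix states $s,t,v$. Let $A,B,C,D$ be independent given $X$, with the conditional laws of $M_s,Y_t,M_v,Y_s$ respectively. The chain rule and (\ref{sub}) give
\begin{align*}
\rho\le I(X;A,D)&\le I(X;A,B)+I(X;C|B)+I(X;D|C)\\
&=g(s,t)+g(v,t)+g(v,s)-I(X;Y_t)-I(X;M_v).
\end{align*}
Draw $s,t,v$ independently from any one distribution on the states. Averaging and using (\ref{sumrho}) gives $\EE\,g(s,t)\ge2\rho/3$. By the minimax theorem, some $\pi$ has $\sum_s\pi_sg(s,t)\ge2\rho/3$ for every $t$.

\subsection{The Example}

Fix $r\ge2$ and $q=r^2$. Use the hash channel with $\alpha=(q-1)\beta$, so that $\nu=q\beta$, and let $\beta\to\infty$. An input is a pair of letters $(X',X'')$. Every relay receives both letters through its own independent hash channels, and has link rate $\kappa+\beta$. The destination receives $X''$ in state $1$ and $X'$ in state $2$.

Let the input be uniform, and let each informed relay forward its observation of the missing letter. Given the first $j$ of these observations, that letter is uniform on the set $B_j$ of letters consistent with them. The next seed is independent of $B_j$, so it fails to split $B_j$ with probability at most $2^{\nu-\kappa}$. If no seed fails and $\beta\ge2$, then $|B_q|\le2^q+2L$. The remaining entropy is thus at most $\log(2^q+2L)+q\nu2^{\nu-\kappa}$, and
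\begin{equation}
\label{multiI}
\CI\ge2q\beta-O(\log\beta).
\end{equation}

Now take an uninformed code of length $n$. From here on, $X=(X',X'')$ is the codeword, $M^{(i)}$ is the message of relay $i$, and $M$ is the tuple of these messages. Consider state $1$. We use one genie for all the relays.

Put $T_0=X''$ and $J_0=\emptyset$. For $k=0,\ldots,r-1$, let $\tilde Z_k$ be an observation of $X'$ through the hash channel with fresh seeds. Let $D_k$ be the set of times $t\notin J_k$ at which $X'_t$ is among its $L+1$ most likely values given $(T_k,\tilde Z_k)$, with ties broken by a fixed rule. Put $J_{k+1}=J_k\cup D_k$ and $T_{k+1}=(T_k,\tilde Z_k,D_k,X'_{D_k})$. Fix $k<r$ with $\EE|D_k|\le n/r$, and let $T=T_k$ and $J=J_k$.

Each round gives at most $n(\beta+\log(L+2))$ bits of information about $X'$, and the relay messages are independent given $(X',T)$. Hence
\begin{equation}
\label{multisum}
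I(X;M,Y_1)\le n\nu+rn\big(\beta+\log(L+2)\big)+\sum_{i=1}^qI(X';M^{(i)}|T).
\end{equation}

Fix a relay $i$. Let $Z'$ be its observation of $X'$, and let $\theta'$ and $\theta''$ be its two seed sequences. Its message is a function of $(Z',X'',\theta'')$, so it is independent of $X'$ given $(T,Z')$. Apply Lemma \ref{three} to $X'_t$, $\theta'_t$ and $U_t=(M^{(i)},T,Z'_1,\ldots,Z'_{t-1})$, obtaining $\Theta_t$ and $\LL_t$. Put
$$
F=\{t:\theta'_t\in\Theta_t\},\qquad D=\{t\notin J:X'_t\in\LL_t\}.
$$
By the independence just noted, $\LL_t$ is no more likely to contain $X'_t$ than the list of its $L+1$ most likely values given $(T,Z')$. Also $(X',T,Z')$ has the same law as $(X',T,\tilde Z_k)$. Therefore $\EE|D|\le\EE|D_k|\le n/r$, and Lemma \ref{three} gives
$$
I(X';Z'|M^{(i)},T)\ge\beta\,(n-\EE|J|-\EE|F|-n/r)-n\eta .
$$
On the other hand, $I(X';Z'|T)\le\beta\,(n-\EE|J|)$, because $T$ determines $X'_J$ and $\theta'$ is independent of $(X',T)$. Subtracting,
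\begin{equation}
\label{onerelay}
I(X';M^{(i)}|T)=I(X';Z'|T)-I(X';Z'|M^{(i)},T)\le\beta\,\EE|F|+n(\beta/r+\eta).
\end{equation}

The set $\Theta_t$ is determined by $X$, $T$, $M^{(i)}$ and $\theta'_1,\ldots,\theta'_{t-1}$. The entropy of $\theta'_t$ given these variables is thus at most $1+\kappa-(\kappa-2\nu)\Pr(t\in F)$. Since $T$ is independent of $(\theta',M^{(i)})$ given $X$, summing over $t$ gives
\begin{equation}
\label{Fmulti}
(\kappa-2\nu)\,\EE|F|\le n+I(\theta';M^{(i)}|X).
\end{equation}

The same argument applies in state $2$ with the two letters exchanged. As $\theta'$ and $\theta''$ are independent given $X$,
$$
I(\theta';M^{(i)}|X)+I(\theta'';M^{(i)}|X)\le H(M^{(i)})\le n(\kappa+\beta).
$$
Combine (\ref{multisum})--(\ref{Fmulti}), average over the two states, and use Fano's inequality:
\begin{align*}
\CU&\le\nu+r\big(\beta+\log(L+2)\big)+q\Big(\frac{\beta(\kappa+\beta+2)}{2(\kappa-2\nu)}+\frac\beta r+\eta\Big)\\
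&=\Big(\frac{3q}2+2r\Big)\beta+O(\log\beta).
\end{align*}
Dividing by (\ref{multiI}) and letting $\beta\to\infty$ completes the proof of Theorem \ref{th3}.

\section{Improvement by a Faster Link}

We return to one relay, and ask how much extra link rate replaces knowledge of the direct link. A factor $K$ is enough, and in the worst case it is needed. If a small relative loss is tolerated, the factor no longer depends on $K$.

\begin{theorem}
\label{th4}
Every channel of the form (\ref{product}) satisfies $\CU(KR_0)\ge\CI(R_0)$, and for $K\ge2$ the factor $K$ cannot be replaced by a smaller number. Moreover, for every integer $\lambda\ge1$,
\begin{equation}
\label{faster}
\frac1{4\lambda+2}\le\sup\Big(1-\frac{\CU(\lambda R_0)}{\CI(R_0)}\Big)\le\frac1{2\lambda+2},
\end{equation}
where the supremum is over all such channels, with any finite $K$, and all $R_0$.
\end{theorem}

\begin{IEEEproof}
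With link rate $KR_0$ the relay can send all of $M_1,\ldots,M_K$. In Theorem \ref{th2}, take $u=1$, $m=K$ and $R_0=\beta^2+\beta$. Then $\CI(R_0)=(K+1)\beta$, while
$$
\CU(\gamma R_0)=(K+\gamma/K)\beta+o(\beta),\qquad 0\le\gamma\le K .
$$
For $\gamma<K$ and large $\beta$, this is less than $\CI(R_0)$. The choice $K=2\lambda+1$, $\gamma=\lambda$ gives the lower bound in (\ref{faster}).

For the upper bound, use the functions $V_j$ of (\ref{greedy}). Plain forwarding of $V_0,\ldots,V_{2\lambda}$ in equal fractions needs $\lambda c$ bits per use on average, and achieves $\rho-w/(2\lambda+1)$. Decoding achieves $\min\{w,\rho\}$. The larger of these two rates is at least $\rho\,(2\lambda+1)/(2\lambda+2)$.
\end{IEEEproof}

\end{document}
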